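# Uniqueness in One-Hidden-Layer Piecewise Rational Nets Can First Fail at Doubly Exponential Width

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how wide nets with one hidden layer must be before Sussmann's uniqueness theorem fails, when the activation need not be odd or even. Take a generic sum of $m\ge3$ shifted and rescaled copies of Elliott's sigmoid, or of any odd or even function with the independence property. We show that uniqueness fails for this activation, and that the least total number $W$ of hidden nodes in a counterexample satisfies $\log_2\log_2W=2m+O(\log m)$. Ten copies already give $2^{80}\le W<\infty$. Conversely, whenever uniqueness fails for a continuous piecewise rational activation, $W$ is at most doubly exponential in the number of pieces plus the sum of their degrees.

## 1 Background

Sussmann [12] proved that an irreducible net with one hidden layer of tanh nodes is determined by its input-output (I-O) map, up to permutations and sign flips. Albertini, Sontag and Maillot [1] isolated the two hypotheses involved: the activation is odd, and it has the *independence property* (IP). Elmohamed and Fox [5] carried the theorem over to certain odd piecewise rational sigmoids, including Elliott's function [4]

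$$\sigma_p(x)=\frac{x}{1+|x|}.$$

They regard the parity hypothesis as strong and suggest that it can be relaxed.

Later work mostly asks which linear relations among nodes exist. Kůrková and Kainen [9] tied uniqueness to one-variable identities satisfied by the activation. Vlačić and Bölcskei [14] built an identifiability theory on such identities, and exhibited tanh-type activations with arbitrarily complicated ones. Zhang [15] treats generic analytic activations, and Ramakrishnan [11] classifies the symmetries of shallow ReLU nets. Independence up to a finite width is familiar for polynomial activations (see [8] for deep nets), but with one hidden layer that width is at most the degree.

We know of no earlier example in which the shortest relation is doubly exponential in the size of the activation, and of no earlier upper bound for general piecewise rational activations.

## 2 The main questions

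1. Suppose an activation is a sum of $m$ affine copies of an odd sigmoid with IP, but is itself neither odd nor even. Does uniqueness survive? If not, how many nodes are needed to break it?
2. Among continuous piecewise rational activations of a given size for which uniqueness fails, how late can the first failure occur?

Theorem 1 answers the first question for parameters outside an algebraic hypersurface. Uniqueness fails, and the logarithm of the number of nodes needed is $4^m$ up to a factor polynomial in $m$. Its lower bound is the main result of the paper. Theorem 2 gives a doubly exponential upper bound for the second question, and Section 7 shows that this order of growth is attained.

## 3 Feedforward Networks and Their Relations

### 3.1 Notation and Definitions

A net with activation $f:\mathbb R\to\mathbb R$ and $n$ hidden nodes has the I-O map

$$x\longmapsto c_0+\sum_{i=1}^n c_i\,f(\gamma_i(x)),$$

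where $c_i\in\mathbb R^u$ and the $\gamma_i:\mathbb R^d\to\mathbb R$ are affine. In [5], $f$ is also applied at the output nodes. This makes no difference when $f$ is injective.

**Definition 3.1** The function $f$ is *symmetric* if it is odd or even. Two affine functions are *twins* if they are equal, or if $f$ is symmetric and they are opposite.

A net is *irreducible* if no $c_i$ with $i\ge1$ vanishes, no $\gamma_i$ is constant, and no two $\gamma_i$ are twins. Two nets are *equivalent* if they differ by a permutation of the nodes and, for symmetric $f$, by flips $\gamma_i\mapsto-\gamma_i$ with the compensating sign in $c_i$. □

**Definition 3.2** A *relation of length* $l\ge1$ is an identity

$$\sum_{i=1}^l\lambda_i f(a_ix+b_i)=\text{constant}\qquad(x\in\mathbb R),$$

with real parameters, $\lambda_ia_i\neq0$, and no twins among the $a_ix+b_i$. The *threshold* $W(f)$ is the least length of a relation, or $\infty$ if there is none. The function $f$ has *IP* if it has no relation free of opposite pairs. □

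For symmetric $f$, IP says that $W(f)=\infty$. Equivalently, $1$ and the functions $f(a(x+t))$, with $a>0$ and $t\in\mathbb R$, are linearly independent.

For other $f$, opposite nodes cannot in general be merged, so we allow them in irreducible nets. The counterexamples of Theorem 1 contain no opposite pairs, so they are also irreducible in the sense of [5].

### 3.2 The Threshold and the I-O Map

**Observation 3.3** Two irreducible I-O equivalent nets whose numbers of hidden nodes satisfy $n_1+n_2<W(f)$ are equivalent. If $W(f)$ is finite, then for every split $n_1+n_2=W(f)$ there are irreducible I-O equivalent nets of these sizes that are not equivalent.

*Proof.* Subtract the two I-O maps and merge twins. Suppose that a node survives, and choose an output coordinate in which its coefficient is nonzero. On a generic line in $\mathbb R^d$, the surviving $\gamma_i$ remain nonconstant and no two become twins. This gives a relation of length at most $n_1+n_2$, which is impossible. Hence the nodes cancel in pairs, and the nets are equivalent.

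For the second claim, distribute the terms of a shortest relation between the two sides of an equation. □

In particular, all irreducible nets with at most $W(f)/2$ nodes are minimal. If $W(f)$ is finite, some irreducible net with $\lfloor W(f)/2\rfloor+1$ nodes is not.

## 4 Synopsis of the Algebraic Tools

### 4.1 Definitions

For $t\in\mathbb R$ and $a>0$, put $\tau_tg(x)=g(x+t)$ and $\delta_ag(x)=g(ax)$. Then $\tau_t\delta_ag(x)=g(a(x+t))$ and $\delta_a\tau_t=\tau_{t/a}\delta_a$. Write $\check g(x)=g(-x)$.

**Definition 4.1** Let $\mathcal R$ be the ring of formal finite complex combinations of the $\tau_t\delta_a$, and let $\mathcal E$ be the commutative subring spanned by the $\tau_t$. The number of terms of $X\in\mathcal R$ is $|X|$. The numbers $a$ occurring in $X$ are its *dilations*. □

Comparing largest translations shows that $\mathcal E$ has no zero divisors. Comparing largest dilations then shows the same for $\mathcal R=\bigoplus_a\mathcal E\delta_a$.

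Suppose that $Xf+Y\check f$ is constant and $(X,Y)\ne(0,0)$. If $f$ is not symmetric, or if $Y=0$, taking real or imaginary parts gives

$$W(f)\le|X|+|Y|.\tag{1}$$

### 4.2 Common Multiples

Tamari [13] showed by counting that $XA+YB=0$ has a nonzero solution in the group algebra of any amenable group (see [2, Appendix]). We need a version of his argument that counts terms.

**Lemma 4.2** Consider a matrix over $\mathcal E$ with $\rho$ columns and more than $\rho$ rows. Suppose each row has at most $M\ge1$ terms in total. Then the rows satisfy a nontrivial $\mathcal E$-linear relation whose coefficients have at most $(2M)^\rho$ terms in total.

*Proof.* Let $k\le\rho$ be the rank over the fraction field of $\mathcal E$. Take a nonsingular $k\times k$ submatrix and one further row. The signed maximal minors of the resulting $(k+1)\times k$ matrix form a nonzero vector. It annihilates the chosen columns, and hence all columns. Each minor has at most $M^k$ terms, and $(k+1)M^k\le(2M)^\rho$. □

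**Lemma 4.3** Let $A,B\in\mathcal R$ have at most $M\ge1$ terms each, with all dilations in $T=\{\alpha_1,\dots,\alpha_\nu\}$, $\nu\ge1$. Then $XA+YB=0$ for some $(X,Y)\ne(0,0)$ with

$$|X|+|Y|\le(2M)^{4^{\nu-1}}.$$

*Proof.* Let $T^k$ be the set of products of $k$ elements of $T$. Represent each product by its lexicographically least exponent vector of sum $k$, and call the set of these vectors $O_k$. If $q\in O_{k+1}$ and $q_j>0$, then $q-e_j\in O_k$. Therefore

$$(k+1)|T^{k+1}|=\sum_{q\in O_{k+1}}\sum_jq_j\le\sum_{p\in O_k}\sum_j(p_j+1)=(k+\nu)|T^k|.$$

With $k=\nu-1$ this gives $|T^\nu|<2|T^{\nu-1}|$. Also $|T^\nu|\le\binom{2\nu-1}{\nu}\le4^{\nu-1}$.

The elements $\delta_aA$ and $\delta_aB$, for $a\in T^{\nu-1}$, lie in the free left $\mathcal E$-module with basis $\{\delta_b:b\in T^\nu\}$. Apply Lemma 4.2 to these $2|T^{\nu-1}|$ rows. □

## 5 Sums of Sigmoids, Uniqueness, and Reducibility

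Fix $m\ge3$ and a symmetric function $\sigma$ with IP. This section concerns

$$f(x)=\sum_{j=1}^m w_j\,\sigma(\alpha_jx+\beta_j),\qquad\alpha_j>0,\quad w_j\ne0.\tag{2}$$

We use the constants

$$K=\binom{2m-4}{m-1},\qquad\eta=\frac1{2m-4},\qquad L=\left\lceil\frac{\eta K}{m-1}\right\rceil,\qquad Q=(2m)^{4^{m-1}}.$$

By Stirling's formula, $L=\Theta(4^m m^{-5/2})$.

### 5.1 Why should a relation be long?

Write the affine function of a node as $\varepsilon a(x+t)$, with $\varepsilon=\pm1$ and $a>0$. Since $\sigma$ is symmetric,

$$f(\varepsilon a(x+t))=\sum_{j=1}^m\pm w_j\,\sigma\!\left(a\alpha_j\Big(x+t+\frac{\varepsilon\beta_j}{a\alpha_j}\Big)\right).\tag{3}$$

Call $\big(a\alpha_j,\ t+\varepsilon\beta_j/(a\alpha_j)\big)$ the $j$-th *atom* of the node. In a relation, every atom has to cancel.

For generic parameters, the shift $t$ records the slopes at which a chain of cancellations took place. We shall see that such chains pass through exponentially many slopes, with exponentially many binary choices that leave different records.

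The coordinates below are those of the Magnus embedding of a free metabelian group in a wreath product. The count is inspired by Erschler's bound for Følner sets in wreath products [6], although a relation need not be a Følner set. The treatment of tight sets comes from online matching in expanders [7] and from closure arguments in proof complexity (see [3]).

### 5.2 Definitions and Observations

**Definition 5.1** A *row* is a pair $r=(p,\varepsilon)\in\mathbb Z^m\times\{\pm1\}$, and a *column* is a vector $q\in\mathbb Z^m$. Put $\Gamma(r)=\{p+e_1,\dots,p+e_m\}$ and $\Gamma(S)=\bigcup_{r\in S}\Gamma(r)$.

A *label* is a triple $\omega=(p,\varepsilon,D)$, where $D:\mathbb Z^m\times\{1,\dots,m\}\to\mathbb Z$ has finite support. Its row is $(p,\varepsilon)$. Its $j$-th *mark* is

$$(q,\ D+\varepsilon\mathbf 1_{q,j}),\qquad q=p+e_j,$$

where $\mathbf 1_{q,j}$ is the indicator of $(q,j)$. Two distinct labels are *partners at* $q$ if they share a mark with first entry $q$.

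Given a row $r=(p,\varepsilon)$ and a column $q=p+e_j$, define the *height* $h_{r,q}$ on all labels by

$$h_{r,q}(p',\varepsilon',D')=\varepsilon D'(q,j).\qquad\square$$

**Observation 5.2** Let $\omega$ have row $r$, and let $\omega'$ be a partner of $\omega$ at $q$. Then:

1. $h_{r,q}(\omega')>h_{r,q}(\omega)$.
2. Every height $h_{r',q'}$ with $q'\ne q$ agrees on $\omega$ and $\omega'$.
3. The number $\varepsilon+\sum D$, where $\sum D$ is the sum of all entries of $D$, is the same for $\omega$ and $\omega'$.

*Proof.* We have $q=p+e_j=p'+e_{j'}$ and

$$D'-D=\varepsilon\mathbf 1_{q,j}-\varepsilon'\mathbf 1_{q,j'}.$$

This gives claims 2 and 3. Since the labels are distinct, $(j,\varepsilon)\ne(j',\varepsilon')$. So $h_{r,q}$ increases by $1$ if $j\ne j'$, and by $2$ if $j=j'$. □

### 5.3 On the Expansion of Small Sets of Rows

We use Macaulay's theorem [10] in the following form. *Among all sets of a given number of monomials of degree $\Delta$ in $m$ variables, the initial lexicographic segment has the fewest multiples of degree $\Delta+1$.*

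**Lemma 5.3** Every set $S$ of at most $K$ rows satisfies $|\Gamma(S)|\ge(1+\eta)|S|$.

*Proof.* Put $E=\{e_1,\dots,e_m\}$ and $k=m-3$, so that $K$ is the number of monomials of degree $k$ in $m$ variables. We claim that every $P\subset\mathbb Z^m$ with $|P|\le K$ satisfies

$$(k+1)|P+E|\ge(k+m)|P|.\tag{4}$$

Parts of $P$ with different coordinate sums contribute disjointly to $P+E$. After a translation, we may therefore assume that $P$ is a set of monomials of a single degree $\Delta\ge k$. By Macaulay's theorem we may take it to be an initial lexicographic segment.

The first $K$ monomials of degree $\Delta$ are the multiples of $x_1^{\Delta-k}$. Dividing by this power reduces us to $\Delta=k$. Then

$$(k+m)|P|=\sum_{p\in P}\sum_j(p+e_j)_j\le\sum_{q\in P+E}\sum_jq_j=(k+1)|P+E|,$$

which proves (4).

Now let $P$ be the projection of $S$ to $\mathbb Z^m$. Then $|P|\ge|S|/2$ and $\Gamma(S)=P+E$, so $|\Gamma(S)|\ge\frac{2m-3}{2m-4}|S|$. □

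### 5.4 On the Size of Closed Sets of Labels

**Definition 5.4** A *state of level* $b$ is a triple $(V,\mu,U)$. Here $V$ is a set of at most $K$ rows, $U$ is a finite set of columns, and $\mu:V\to U$ is injective with $\mu(r)\in\Gamma(r)$. We require:

- **(a)** $|\Gamma(V)\cup U|\le|V|+(m-1)b$.
- **(b)** $|\Gamma(S)\setminus U|\ge|S|$ for every set $S$ of rows disjoint from $V$ with $|V|+|S|\le K$.

For a row $r\in V$, the only *permitted* column is $\mu(r)$. For $r\notin V$, the permitted columns are those of $\Gamma(r)\setminus U$.

A finite nonempty set $\Omega$ of labels is *closed* for the state if every $\omega\in\Omega$ has a partner in $\Omega$ at each column permitted to its row. □

**Lemma 5.5** For $0\le b\le L$, a set that is closed for a state of level $b$ has at least $2^{L-b}$ elements.

*Proof.* We use downward induction on $b$. The case $b=L$ is trivial. Let $b<L$, so that $(m-1)b<\eta K$, and let $\Omega$ be closed for $(V,\mu,U)$.

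**First: we make (b) strict.** Choose a largest set $S_0$, possibly empty, that is admissible in (b) and gives equality there. By (b) and Hall's marriage theorem, $S_0$ can be matched onto $\Gamma(S_0)\setminus U$. Add $S_0$ to $V$, add $\Gamma(S_0)$ to $U$, and extend $\mu$ by this matching.

The left side of (a) grows by at most $|S_0|$, so (a) persists. No row gains a permitted column, so $\Omega$ stays closed. For every nonempty $S$ that is admissible for the new $V$, the maximality of $S_0$ gives

$$|\Gamma(S)\setminus U_{\rm new}|=|\Gamma(S\cup S_0)\setminus U_{\rm old}|-|S_0|\ge|S|+1.\tag{5}$$

From now on we work with the new state. Lemma 5.3 and (a) give $\eta|V|\le(m-1)b<\eta K$. Hence $|V|<K$, and (5) applies to every single row outside $V$.

**Second: some label of $\Omega$ has its row outside $V$.** Choose $\omega\in\Omega$ maximizing

$$\Phi=\sum_{v\in V}h_{v,\mu(v)},$$

and let $r$ be its row. If $r\in V$, then $\omega$ has a partner in $\Omega$ at $\mu(r)$. Passing to this partner raises $h_{r,\mu(r)}$ by Observation 5.2. It leaves the other summands unchanged, because $\mu$ is injective. This contradicts maximality, so $r\notin V$.

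**Third: we split $\Omega$.** By (5) there is a column $q\in\Gamma(r)\setminus U$. Put $h=h_{r,q}$ and

$$\Omega_0=\{\omega'\in\Omega:h(\omega')=h(\omega)\},\qquad\Omega_1=\{\omega'\in\Omega:h(\omega')>h(\omega)\}.$$

These sets are disjoint. The first contains $\omega$, and the second contains a partner of $\omega$ at $q$. Consider

$$\Sigma_0=(V,\ \mu,\ U\cup\{q\}),\qquad\Sigma_1=(V\cup\{r\},\ \mu\cup\{r\mapsto q\},\ U\cup\{q\}).$$

Both satisfy (b), by (5). In $\Sigma_0$ the left side of (a) grows by at most $1$. In $\Sigma_1$ it grows by at most $m$, while $|V|$ grows by $1$. So both are states of level $b+1$. In neither does a row gain a permitted column.

In $\Sigma_0$, the column $q$ is permitted to no row. Partners at other columns have equal values of $h$, so $\Omega_0$ is closed for $\Sigma_0$.

In $\Sigma_1$, the column $q$ is permitted only to $r$. Passing from a label of row $r$ to a partner at $q$ raises $h$, and all other permitted moves preserve it. So $\Omega_1$ is closed for $\Sigma_1$.

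By induction, $|\Omega|\ge|\Omega_0|+|\Omega_1|\ge2\cdot2^{L-b-1}$. □

### 5.5 The Independence Property and Sums of Sigmoids

**Theorem 1** *For every $m\ge3$ there is a nonzero integer polynomial $\Pi_m(\alpha,\beta)$ with the following property. Let $\sigma$ be odd or even with IP, and let $f$ be given by (2) with $\Pi_m(\alpha,\beta)\neq0$. Then*

$$\frac{1}{2(m-1)(m-2)}\binom{2m-4}{m-1}\ \le\ \log_2W(f)\ \le\ 4^{m-1}\log_2(2m).$$

*More precisely, $2^L\le W(f)\le Q$, so $\log_2\log_2W(f)=2m+O(\log m)$. No shortest relation contains an opposite pair. In particular, $f$ does not have IP.*

*Proof.* **First: the polynomial.** Give each pair $(p,D)$ the value

$$\operatorname{val}(p,D)=\Big(\alpha^p,\ \sum_{q,j}D(q,j)\,\beta_j\,\alpha^{-q}\Big),\qquad\alpha^p=\prod_j\alpha_j^{p_j}.$$

The label $(p,\varepsilon,D)$ *names* the node $f(\varepsilon a(x+t))$ with $(a,t)=\operatorname{val}(p,D)$. By (3), the value of its $j$-th mark is the $j$-th atom of that node.

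Each mark belongs to exactly $2m$ labels, one for each choice of $j$ and $\varepsilon$. So only finitely many labels lie within $Q$ partner steps of the two labels $(0,\pm1,0)$. Let $\mathcal P$ consist of the pairs $(p,D)$ of these labels together with all their marks.

Distinct pairs have distinct values as pairs of Laurent polynomials in $\alpha,\beta$. For every two members of $\mathcal P$, choose a coordinate in which their values differ. Let $\Pi_m$ be the product of these differences, with denominators cleared. When $\Pi_m(\alpha,\beta)\ne0$, the map $\operatorname{val}$ is injective on $\mathcal P$.

**Second: the upper bound.** The $2m$ atoms of $f$ and $\check f$ are distinct, so IP for $\sigma$ shows that $f$ is not symmetric. By (3), $f=A\sigma$ and $\check f=B\sigma$, where $A,B\in\mathcal R$ have $m$ terms each and dilations $\alpha_1,\dots,\alpha_m$. Lemma 4.3 and (1) give $W(f)\le Q$.

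**Third: the lower bound.** Take a shortest relation. After an increasing affine change of $x$, one of its nodes is $f(\pm x)$.

Expand all nodes by (3). By IP for $\sigma$, the total coefficient of every atom is zero. Join two nodes when they share an atom. Each connected component is then a relation by itself, so the graph is connected.

Give the node $f(\pm x)$ the label $(0,\pm1,0)$, and label the others along a spanning tree as follows. Suppose the $j$-th atom of a node with label $\omega$ is the $j'$-th atom of a new node with sign $\varepsilon'$. Give the new node the unique label of sign $\varepsilon'$ whose $j'$-th mark is the $j$-th mark of $\omega$. This label names the new node, because a node is determined by its sign and its $j'$-th atom.

We obtain a set $\Omega$ of $W(f)$ distinct labels. Since $W(f)\le Q$, all their pairs and marks lie in $\mathcal P$. Hence two atoms coincide exactly when the corresponding marks do.

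In particular, the $m$ atoms of a node are distinct. Each has a nonzero coefficient in that node, and so is shared with another node. Thus $\Omega$ is closed for the empty state $V=U=\emptyset$, which is a state of level $0$ by Lemma 5.3. Lemma 5.5 gives $W(f)\ge2^L$.

Finally, opposite nodes would have labels $(p,1,D)$ and $(p,-1,D)$. This is impossible, because $\varepsilon+\sum D$ is constant on $\Omega$ by connectedness and Observation 5.2. ∎

**Remark 5.6** The condition $\Pi_m\ne0$ holds on an open dense set of full measure. It covers all algebraically independent parameters and a dense set of rational ones, and it does not involve the weights $w_j$. The proof also shows that the base $4$ in Lemma 4.3 cannot be lowered. □

## 6 General Piecewise Rational Nets

### 6.1 Definitions and Observations

Let $H$ be the indicator of $(0,\infty)$. A continuous function with finitely many rational pieces can be written uniquely, outside a finite set, as

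$$f(x)=r_0(x)+\sum_{i=1}^{\ell}H(x-t_i)\,r_i(x),\tag{6}$$

where $t_1<\dots<t_\ell$, the $r_i$ are rational, and $r_i\ne0$ for $i\ge1$. By continuity, $t_i$ is not a pole of $r_i$.

**Definition 6.1** The *size* of $f$ is $s=\sum_{i=0}^{\ell}(1+\deg r_i)$. Here the degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms, and $\deg0=0$.

The *radii* of $f$ are the numbers $|z-t_i|$, for complex poles $z$ of $r_i$ with $i\ge1$, and the numbers $|\operatorname{Im}z|$, for nonreal poles $z$ of any $r_i$. Let $\nu$ be the number of distinct radii. □

Clearly $\nu\le2s$. Each $r_i$ with $i\ge1$ is a difference of adjacent pieces, so $s$ is at most the number of pieces plus twice the sum of their degrees.

Identify functions that agree outside a finite set, and consider two families, with $t$ real and $z$ complex:

- **(I)** $x^k$ and $H(x-t)(x-t)^k$ for $k\ge0$, and $(x-t)^{-k}$ for $k\ge1$.
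- **(II)** $(x-z)^{-k}$ with $z\notin\mathbb R$, and $H(x-t)(x-z)^{-k}$ with $z\ne t$, both for $k\ge1$.

Together these functions are linearly independent, by the uniqueness of (6) and of partial fractions. Let $\mathcal T$ and $\mathcal F$ be the complex spans of (I) and (II). Both are $\mathcal R$-modules, so the projection $\pi:\mathcal T\oplus\mathcal F\to\mathcal F$ commutes with $\mathcal R$.

Expanding (6) writes $f$ with at most $s$ of these functions. The formula

$$\check f(x)=\sum_{i=0}^{\ell}r_i(-x)-\sum_{i=1}^{\ell}H(x+t_i)\,r_i(-x)$$

writes $\check f$ with at most $2s$ of them. In both expansions every $k$ is less than $s$.

**Observation 6.2** The module $\mathcal F$ is free over $\mathcal R$. In a suitable basis, every coordinate of $\pi f$ and $\pi\check f$ has at most $2s$ terms, and its dilations are reciprocals of radii of $f$. Moreover, $\pi f\ne0$ exactly when $\nu\ge1$.

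*Proof.* As a basis take $(x\pm\sqrt{-1})^{-k}$ and $H(x)(x-\zeta)^{-k}$, with $|\zeta|=1$ and $k\ge1$. We have

$$\tau_{-t}\delta_a\big[H(x)(x-\zeta)^{-k}\big]=a^{-k}H(x-t)\,(x-t-\zeta/a)^{-k},$$

and similarly without $H$. Thus every function in (II) is a scalar multiple of $\tau_{-t}\delta_a\varphi$ for exactly one pair $(t,a)$ and one basis element $\varphi$. In this representation $1/a$ is $|z-t|$ or $|\operatorname{Im}z|$. The claims now follow from the two expansions. □

**Observation 6.3** If $f$ is symmetric and $\nu\ge1$, then $f$ has IP.

*Proof.* After sign flips, a relation says that $Xf$ is constant for some $X\ne0$. Then $X\pi f=0$. This is impossible in a free module over a ring without zero divisors. □

This covers $\sigma_p$. Theorem 2 of [5] asserts IP for all symmetric piecewise rational functions, but a condition such as $\nu\ge1$ is needed. Indeed, the clipping function with range $[-1,1]$ satisfies $2\,clip(x)=clip(2x+1)+clip(2x-1)$.

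**Observation 6.4** Let $g$ be the sum of a polynomial of degree less than $s$ and a combination of at most $M\ge1$ functions from (I) with $k<s$. Then $Zg=0$ for some nonzero $Z\in\mathcal R$ with $|Z|\le(s+1)(2M)^{2s-1}$.

*Proof.* Modulo polynomials of degree less than $s$, we have $g=\sum_\varphi E_\varphi\varphi$. Here $\varphi$ runs over the $2s-1$ functions $x^{-k}$ ($1\le k<s$) and $H(x)x^k$ ($0\le k<s$), and the $E_\varphi\in\mathcal E$ have at most $M$ terms in total.

Each $\varphi$ is positively homogeneous, so every $\delta_ag$ has the same form. Apply Lemma 4.2 to $2s$ distinct dilates of $g$. This gives $Z'\ne0$ with $|Z'|\le(2M)^{2s-1}$ such that $Z'g$ is a polynomial of degree less than $s$. Take $Z=(\tau_1-1)^sZ'$. □

### 6.2 Network Equivalence and Uniqueness

**Theorem 2** *Let $f$ be continuous and piecewise rational, with size $s$ and $\nu$ distinct radii. Then either $W(f)=\infty$ or*

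$$\log_2W(f)\le2s\,4^{\nu}\log_2(4s).$$

*Proof.* By continuity, a relation that holds outside a finite set holds everywhere. If $\nu=0$, then $f\in\mathcal T$, and Observation 6.4 and (1) give $W(f)\le(2s)^{2s}$.

Now let $\nu\ge1$ and $W(f)<\infty$. By Observation 6.3, $f$ is not symmetric. Projecting a relation gives

$$X_0\,\pi f+Y_0\,\pi\check f=0,\qquad(X_0,Y_0)\ne(0,0).$$

Choose a nonzero coordinate $A$ of $\pi f$, and let $B$ be the same coordinate of $\pi\check f$. Then $X_0A+Y_0B=0$. Lemma 4.3 gives a second nonzero solution $XA+YB=0$ with

$$|X|+|Y|\le J:=(4s)^{4^{\nu-1}}.$$

Both $Y$ and $Y_0$ are nonzero, since $A\ne0$.

We check that $(X,Y)$ works in every coordinate. By Lemma 4.3 and the absence of zero divisors, there are nonzero $G,G_0\in\mathcal R$ with $GY=G_0Y_0$. Then $(GX-G_0X_0)A=0$, so $GX=G_0X_0$. Consequently

$$G(X\pi f+Y\pi\check f)=G_0(X_0\pi f+Y_0\pi\check f)=0.$$

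Since $\mathcal F$ is free, $X\pi f+Y\pi\check f=0$.

Thus $g=Xf+Y\check f$ satisfies the hypothesis of Observation 6.4 with $M=2sJ$. Let $Z$ be the element obtained there. Then $(ZX,ZY)\ne(0,0)$ and $ZXf+ZY\check f=0$. Since $2M\le J^2$ and $s+1\le J$, inequality (1) gives

$$W(f)\le|Z|\,J\le J^{4s}=(4s)^{s4^\nu}.\qquad\blacksquare$$

**Remark 6.5** If $f$ is symmetric and $W(f)$ is finite, then $\nu=0$ and $W(f)\le(2s)^{2s}$. So doubly exponential thresholds occur only when parity is dropped. □

## 7 Examples

### 7.1 Sums of Elliott sigmoids

In Theorem 1 take $\sigma=\sigma_p$ and $w_j=1/m$. Then $f$ is piecewise rational, continuously differentiable and strictly increasing, with limits $\pm1$. It meets every requirement of a smooth activation in [5] except oddness. It can be chosen uniformly as close to $\sigma_p$ as we wish. Since it is injective, the results also hold when $f$ is applied at the output nodes.

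In (6), $r_0$ has degree at most $m$. The $j$-th summand contributes the jump $-2w_jy^2/(1-y^2)$, where $y=\alpha_jx+\beta_j$. Its only radius is $1/\alpha_j$. Hence $s\le4m+1$ and $\nu\le m$, and Theorem 1 shows that the base $4$ in Theorem 2 cannot be lowered.

| $m$ | 8 | 10 | 12 | 16 |
|---|---|---|---|---|
| $\log_2W(f)$ is at least | 10 | 80 | 764 | 89148 |
| $\log_2W(f)$ is at most | $6.6\cdot10^4$ | $1.2\cdot10^6$ | $2\cdot10^7$ | $5.4\cdot10^9$ |

Table 1: The bounds of Theorem 1.

For $m=10$, every irreducible net with at most $2^{79}$ hidden nodes is minimal. Nevertheless, some larger irreducible net computes the same map as a single node.

### 7.2 Rational functions and pieces of low degree

The function $x/(1+x^2)$ has IP by Observation 6.3. Used as $\sigma$, it gives a rational $f$ of degree at most $2m$ with no real poles. In the other direction, every rational function of degree $k$ with no real poles has $s=k+1$ and $\nu\le k/2$.

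High degree is not essential. Let $\sigma(x)=2x/(1+x^2)$ on $[-1,1]$ and $\sigma(x)=\operatorname{sgn}x$ elsewhere. This function also has IP by Observation 6.3. Choose parameters with $\Pi_m\ne0$ for which the intervals $|\alpha_jx+\beta_j|\le1$ are disjoint. Then Theorem 1 applies to an $f$ with $2m+1$ pieces, each of degree at most two.

Combining these examples with Theorems 1 and 2 gives the following.

**Corollary 7.1** Among continuous piecewise rational activations of size at most $s$, the largest finite threshold is $2^{2^{\Theta(s)}}$. Among rational activations of degree at most $k$ with no real poles, it is $2^{2^{k+O(\log k)}}$. □

## 8 Conclusion

The parity hypothesis in the uniqueness theorem for piecewise rational nets cannot simply be removed. For a generic sum of $m\ge3$ Elliott sigmoids, uniqueness and minimality hold up to a doubly exponential width and then fail. For any continuous piecewise rational activation, uniqueness up to the width given by Theorem 2 implies uniqueness at all widths.

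These results concern one hidden layer and exact equality of I-O maps. The two bounds on $\log_2W$ in Theorem 1 differ by a factor of order $m^{5/2}\log m$, which we have not removed.
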